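\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks
\begin{document}

\title{Critic-Free Convex Recovery of Linearly Parameterized Optimal
Feedback for Control-Affine Systems from Unordered Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider unknown nonlinear control-affine systems with a quadratic input
cost whose optimal feedback differs from a known baseline by a combination of
$d$ known features. No basis is assumed for the model or the value function,
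and the feedback class need not be closed under policy improvement. Although
the cost can have spurious local minima in this class, we show that one
semidefinite program of order $d+1$ returns a globally optimal feedback. It
uses only costs and second moments, which do not depend on the order of the
samples. Given exact moments, it succeeds almost surely after
$(d+1)(d+2)/2+1$ random experiments of arbitrarily small amplitude, with no
rank assumption. This holds for regulation of analytic deterministic systems
from given initial states with a stabilizing baseline, and for uniformly mixing
diffusions with bounded cost and features whose noise excites the input
directions. In the stochastic case, $(2d)^{O(\log(2/\varepsilon))}$ independent
steady-state snapshots give an $\varepsilon$-optimal feedback, in time
polynomial in their number, without a single observed transition. For
normalized problems, the implied constant depends only on the probing amplitude
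and the signal-to-noise ratio over one mixing time. A sufficiently small
approximation error in the features is allowed.
\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ata-driven} optimal control of nonlinear systems usually
passes through the value function. Adaptive dynamic programming fits a critic
to the increments of a measured trajectory and derives an actor from the fit
\cite{vrabie,jiang}. Recent guarantees for model-free control of diffusions also
rest on value or advantage approximation from observed transitions
\cite{mou,yao}. The designer must therefore supply a basis for an object that is
never implemented and may be far more complicated than the controller.

For linear quadratic regulation (LQR), Wu, Zhu, and Su \cite{wu} removed the
critic from off-policy policy iteration. They combine sampling intervals so that
the endpoint terms of every quadratic form cancel. What remains is a quadratic
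equation in the gain, and Newton's method for it is Kleinman's iteration. The
construction extends to linear zero-sum games \cite{wugame}. It depends on three
facts: all critics lie in a known finite-dimensional space, an improved linear
policy is again linear, and the data satisfy a rank condition. For a nonlinear
system the first two generally fail. This leads to the question studied here:
\textit{if the optimal feedback is the only object that we can parameterize, can
it be computed globally from one batch of data?}

Existing convex methods do not answer it. The linear programming approach and
its data-driven versions \cite{defarias,lu,martinelli} optimize over value
functions or Q-functions. Moment relaxations \cite{lasserre} use a model. The
closest convex method that we know is that of Berthier \emph{et al.}
\cite{berthier}, who write the Bellman residual as a sum of squares and impose
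the resulting equality at sample points. It uses the dynamics and a value basis.
Policy gradient methods need no critic, but their general global guarantees
require conditions such as closure under policy improvement \cite{bhandari}.
Steady-state snapshots have been used to fit dynamical models \cite{lorch,hao},
whereas we fit no model.

We answer the question affirmatively for two classes of control-affine systems
with quadratic input cost: analytic deterministic systems with a stabilizing
baseline (Assumption~1), and mixing diffusions whose noise excites the input
directions (Assumption~2). Our results are the following.

\begin{itemize}
\item If the optimal feedback lies in a known $d$-dimensional affine class, a
semidefinite program (SDP) in the actor parameters is almost surely exact. It
needs the exact moments of $O(d^2)$ small random experiments, none of which has
to be close to optimal (Theorem~1). In the stochastic case, $d+2$ experiments
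already determine the optimum through nonconvex equations (Proposition~1).

\item In the normalized stochastic case, $(2d)^{O(\log(2/\varepsilon))}$
unordered snapshots suffice for accuracy $\varepsilon$ (Theorem~2). At a fixed
probing amplitude and signal-to-noise ratio, the data and the running time are
thus polynomial in $d$ for each $\varepsilon$, and in $1/\varepsilon$ for each
$d$. Neither the state dimension nor the complexity of the critic enters the
bound.

\item The stochastic result tolerates a small approximation error. On a torus it
therefore covers every smooth optimal feedback with a known norm bound
(Corollary~2).
\end{itemize}

Several ingredients are borrowed. Our starting identity is completion of
squares, a case of the performance difference formula \cite{kakade}. Regression
of total costs on accumulated advantages appears in \cite{peters,pan}. The
lifting is the one used in phase retrieval \cite{candes}, and selecting the
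largest consistent cost is a form of pessimism \cite{xie}. Counting generic
experiments through analyticity follows Sontag \cite{sontag}. The new point is
that the unobserved optimal closed loop certifies exactness of the relaxation,
and that small random experiments contain this certificate in their span.

\noindent\textbf{Notation:}
We write $|\cdot|$ for the Euclidean norm, $|u|_R^2=u^TRu$, and
$\ip{A}{B}=\Tr(A^TB)$. The total variation norm of a complex measure is
$\|\cdot\|$, so that probability measures have norm one. Matrices of order $d+1$
are indexed from $0$. We set $\bar\theta=\operatorname{col}(1,\theta)$ and
$r=(d+1)(d+2)/2$.

\section{Preliminaries and Problem Statement}

Consider the system and cost rate
\begin{align}
\mathrm dx&=[f(x)+g(x)u]\,\mathrm dt+\sigma(x)\,\mathrm dw,\label{sys}\\
\ell(x,u)&=q(x)+|u|_R^2,
\end{align}
where $u\in\R^m$, $w$ is a Brownian motion, and $R\succ0$ is known. The
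functions $f,g,\sigma$, and $q\ge0$ are unknown, but the value of $\ell$ is
measured. We are given a baseline feedback $k_0$ and features
$\Phi(x)\in\R^{m\times d}$. Put
\[
k_\theta=k_0+\Phi\theta,\qquad v=u-k_0(x).
\]
For the solution $V$ of the Hamilton--Jacobi--Bellman equation specified below,
put $k^*=-\frac12R^{-1}g^T\nabla V$. We work under \emph{either} of the next two
assumptions.

\begin{assumption}[Deterministic regulation]
The state space is $\R^n$, $\sigma=0$, and an initial state $x_0$ is fixed. The
functions $f,g,q,k_0,\Phi$ are real analytic, and $f,q,k_0,\Phi$ vanish at $0$.
The origin is globally asymptotically stable for $f+gk_0$, with a Hurwitz
Jacobian, and no bounded signal $v$ causes finite escape. There is $V\in C^1$
with $V(0)=0$ and
\begin{equation}
q+\nabla V^Tf-|k^*|_R^2=0,\label{hjbd}
\end{equation}
such that $k^*$ drives $x_0$ to the origin exponentially. We set
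$\rho^*=V(x_0)$.
\end{assumption}

\begin{assumption}[Stochastic steady state]
The state space is $\R^n$ or the torus $\mathbb T^n$. At the times of an
independent Poisson process of rate $\lambda\ge0$, the state is redrawn from a
law $\nu$. The functions $f,g,\sigma,k_0$ are locally Lipschitz, and the
baseline process does not explode. The functions $q,k_0,\Phi$ are bounded and
measurable, with $\theta$ scaled so that $|\Phi(x)\theta|_R\le|\theta|$.
Moreover:
\begin{enumerate}
\item[(a)] $g=\sigma\gamma$ for a measurable $\gamma$ with
$|\gamma(x)u|\le\Gamma|u|_R$.
\item[(b)] For some $\tau>0$, the time-$\tau$ kernel $P^0$ of the baseline
satisfies $P^0(x,A)-P^0(x',A)\le\frac12$ for all $x,x',A$.
\item[(c)] There are $\rho^*\in\R$ and a bounded $V\in C^2$, with $k^*$ bounded,
such that
\begin{multline}
q+\nabla V^Tf+\tfrac12\Tr(\sigma\sigma^T\nabla^2V)\\
+\lambda\Big(\int V\,\mathrm d\nu-V\Big)-|k^*|_R^2=\rho^*.\label{hjbs}
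\end{multline}
\end{enumerate}
\end{assumption}

Under Assumption~2, controlled processes are defined by Girsanov's change of
measure. The case $\lambda=0$ is ordinary average-cost control. For $\lambda>0$,
the average cost of a feedback is $\lambda$ times its discounted cost from $\nu$
for the system without restarts. In that case (b) holds with
$\tau=(\log2)/\lambda$, whatever the drift and the dimension.

The only parametric hypothesis concerns the optimal actor.

\begin{assumption}
$k^*=k_{\theta^*}$ for some $\theta^*\in\R^d$.
\end{assumption}

\begin{definition}
Fix an amplitude $a\in(0,1]$.

Under Assumption~1, an \emph{experiment} starts at $x_0$ and applies a signal
$v$ that is continuous on some interval $[0,T]$ and zero afterwards. We write
$\mathcal M[h]=\int_0^\infty h\,\mathrm dt$. A \emph{random experiment} has
$v(t)=\sum_{i\ge0}p_i(t/T)^i$ on $[0,T]$. Here $T$ is uniform on $(0,a)$, $p_i$
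is uniform on the ball of radius $a2^{-i}$, and these variables are independent.

Under Assumption~2, an \emph{experiment} applies a feedback $k_\theta$,
$\theta\in\R^d$. We write $\mathcal M[h]$ for the mean of $h$ under its
stationary law $\mu_\theta$, which exists by Lemma~1 below. A \emph{random
experiment} has $\theta=t\xi$, with $t$ uniform on $[0,a]$ and $\xi$
independently uniform on the unit sphere.

In both cases the \emph{data} of the experiment are
\[
J=\mathcal M[\ell],\quad S=\mathcal M[\Psi^TR\Psi],\quad
\Psi=\begin{bmatrix}v&-\Phi(x)\end{bmatrix}.
\]
The lower right block of $S$ is $\Sigma=\mathcal M[\Phi^TR\Phi]$.
\end{definition}

These data depend only on the occupation measure of $(x,u)$. They contain no
increments, derivatives, or time stamps. We denote the data of the optimal
closed loop by $J^*,S^*,\Sigma^*$. Under Assumption~2, those of $k_\theta$ are
$J(\theta),S(\theta),\Sigma(\theta)$. The problem is to compute an optimal
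feedback from $M$ independent random experiments.

\section{Data-Driven Critic-Free Convex Learning}

We first show that steady states depend analytically on the feedback, although
the system itself need not be analytic. We then derive the critic-free data
equation and prove that its semidefinite relaxation is exact.

\begin{lemma}
Let Assumption~2 hold and let $b\ge1$. There are $c,\omega\in(0,1)$, depending
only on $b$ and $\Gamma^2\tau$, with the following properties.
\begin{enumerate}
\item[(i)] For $|\theta|<b$, the feedback $k_\theta$ has a unique stationary law
$\mu_\theta$. This family extends to complex measures $\mu_\zeta$ on
\[
\mathcal T_b=\{\zeta\in\mathbb C^d:|\operatorname{Re}\zeta|<b,\
|\operatorname{Im}\zeta|<\omega\}
\]
such that $\|\mu_\zeta\|\le5/c$ and $\int h\,\mathrm d\mu_\zeta$ is holomorphic
for every bounded measurable $h$.
\item[(ii)] For real $\theta,\theta'$ of norm less than $b$,
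\[
\|\mu_\theta-\mu_{\theta'}\|^2\le
c^{-2}\Gamma^2\tau\,(\theta-\theta')^T\Sigma(\theta)(\theta-\theta').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $G=\gamma\Phi$, whose operator norm is at most $\Gamma$. Along the baseline
process define, without complex conjugation,
\[
Z^\zeta_t=\exp\Big(\int_0^t(G\zeta)^T\mathrm dw
-\frac12\int_0^t(G\zeta)^T(G\zeta)\,\mathrm ds\Big),
\]
and let $P^\zeta(x,A)=\mathbb E^0_x[\mathbf 1_A(x_\tau)Z^\zeta_\tau]$. The
variable $Z_t^\zeta$ is entire in $\zeta$, with locally bounded second moment.
Hence $(P^\zeta)^jh(x)=\mathbb E_x^0[h(x_{j\tau})Z^\zeta_{j\tau}]$ is entire for
bounded $h$. For real $\theta$, $P^\theta$ is the time-$\tau$ kernel of
$k_\theta$. By analytic continuation, every $P^\zeta(x,\cdot)$ has total mass
one.

Let $|\theta|<b$. Since $\mathbb E^0[1/Z_\tau^\theta]\le e^{b^2\Gamma^2\tau}$,
the Cauchy--Schwarz inequality gives
$P^\theta(x,A)\ge e^{-b^2\Gamma^2\tau}P^0(x,A)^2$. By (b),
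$P^0(x,A^c)+P^0(x',A)\ge\frac12$. Therefore
\[
P^\theta(x,A^c)+P^\theta(x',A)\ge c:=\tfrac18e^{-b^2\Gamma^2\tau}.
\]
Dobrushin's inequality now yields
\begin{equation}
\|\kappa P^\theta\|\le(1-c)\|\kappa\|\label{dob}
\end{equation}
for real measures $\kappa$ of total mass zero. It also holds for complex ones,
because $\|\kappa\|=\frac14\int_0^{2\pi}
\|\operatorname{Re}(e^{i\phi}\kappa)\|\,\mathrm d\phi$.

For $\zeta=\theta+iy$, the ratio $Z_\tau^\zeta/Z_\tau^\theta$ has mean one under
the feedback $k_\theta$ and modulus at most $e^{\Gamma^2\tau|y|^2/2}$. Thus
\[
\|P^\zeta(x,\cdot)-P^\theta(x,\cdot)\|
\le\big(e^{\Gamma^2\tau|y|^2}-1\big)^{1/2}\le c/2
\]
for $|y|<\omega$, if $\omega$ is small enough. So $P^\zeta$ satisfies
\eqref{dob} with $c/2$ in place of $c$. For fixed $x$, the measures
$(P^\zeta)^j(x,\cdot)$ then converge in norm, uniformly on $\mathcal T_b$. The
limit $\mu_\zeta$ has norm at most $1+(2+c/2)(2/c)\le5/c$, and uniform limits
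preserve holomorphy. For real $\theta$, it is the unique invariant law of
$P^\theta$, hence of the whole semigroup. This proves (i).

For (ii), start both $k_\theta$ and $k_{\theta'}$ from $\mu_\theta$, and put
$D=(\theta-\theta')^T\Sigma(\theta)(\theta-\theta')$. On $[0,\tau]$, the
relative entropy of the first path law with respect to the second is at most
$\Gamma^2\tau D/2$. Pinsker's inequality gives
$\|\mu_\theta-\mu_\theta P^{\theta'}\|\le\Gamma\sqrt{\tau D}$. By \eqref{dob},
\[
\|\mu_\theta-\mu_{\theta'}\|\le\Gamma\sqrt{\tau D}
+(1-c)\|\mu_\theta-\mu_{\theta'}\|.\qedhere
\]
\end{proof}

\begin{lemma}
Under Assumption~1 or~2, every experiment satisfies
\begin{equation}
J=\rho^*+\mathcal M\big[|u-k^*(x)|_R^2\big].\label{id}
\end{equation}
The number $\rho^*$ is the optimal cost, attained by $k^*$. The minimum is over
inputs steering $x_0$ to $0$ in the first case, and over bounded adapted inputs
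in the second.
\end{lemma}

\begin{proof}
We have $\nabla V^Tgu=-2k^{*T}Ru$. So \eqref{hjbd} gives
$\dot V+\ell=|u-k^*|_R^2$, which we integrate over $[0,\infty)$. Likewise,
\eqref{hjbs} and It\^o's formula show that
\[
V(x_t)-V(x_0)+\int_0^t\big(\ell-\rho^*-|u-k^*|_R^2\big)\,\mathrm ds
\]
is a local martingale. For bounded $u$ it is bounded on finite intervals and so
has mean zero. Divide by $t$ and let $t\to\infty$.
\end{proof}

Under Assumption~3, $u-k^*=\Psi\bar\theta^*$. Hence $(\rho^*,\theta^*)$ solves
the \emph{critic-free data equation}
\begin{equation}
J_j=\rho+\bar\theta^TS_j\bar\theta,\qquad j=1,\dots,M.\label{quad}
\end{equation}
All that remains of the critic is the scalar $\rho$. For LQR, differences of
these equations are projected equations in the sense of \cite{wu}. Here the
endpoint terms cancel whether or not the critic is quadratic.

Instead of applying Newton's method to \eqref{quad}, we replace
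$\bar\theta\bar\theta^T$ by a positive semidefinite matrix and maximize $\rho$:
\begin{equation}
\begin{aligned}
\max_{\rho,\theta,X}\quad&\rho\\
\text{s.t.}\quad&J_j=\rho+\ip{S_j}{\Theta},\quad j=1,\dots,M,\\
&\Theta=\begin{bmatrix}1&\theta^T\\ \theta&X\end{bmatrix}\succeq0.
\end{aligned}\label{sdp}
\end{equation}
For fixed $(\rho,\Theta)$, the residual $J-\rho-\ip S\Theta$ is a linear
function of the data vector
\[
z=\big(1,\ J-S_{00},\ (S_{ij})_{i\le j,\,j\ge1}\big)\in\R^{r+1}.
\]
Let $\mathcal Z$ be the span of the data vectors of \emph{all} experiments. The
next lemma takes the place of a rank assumption.

\begin{lemma}
Under Assumption~1 or~2, the data vectors of $r+1$ independent random
experiments span $\mathcal Z$ almost surely. If Assumption~3 also holds, the
data vector $z^*$ of the optimal closed loop belongs to $\mathcal Z$.
\end{lemma}

\begin{proof}
For the first claim it suffices to prove that $l(z)\ne0$ almost surely whenever
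the linear functional $l$ does not vanish on $\mathcal Z$. Each new experiment
then almost surely enlarges the span of the earlier ones, until that span is
$\mathcal Z$.

Under Assumption~2, $l(z(\theta))$ is real analytic on $\R^d$ by Lemma~1, and it
is not identically zero. Its zero set is Lebesgue null, and the random $\theta$
has a density. Also $z^*=z(\theta^*)\in\mathcal Z$.

Now let Assumption~1 hold, and let $\varphi_t$ be the baseline flow. For
analytic $h$ with $h(0)=0$, put
$H(x)=\int_0^\infty h(\varphi_t(x))\,\mathrm dt$. The Jacobian at $0$ is
Hurwitz, so the complexified flow converges exponentially and uniformly on a
small complex ellipsoid. Hence $H$ is analytic near $0$. It is analytic
everywhere, because
\[
H(x)=\int_0^{t_0}h(\varphi_t(x))\,\mathrm dt+H(\varphi_{t_0}(x))
\]
for every $t_0$. The contribution of $[T,\infty)$ to the data consists of such
functions evaluated at $x(T)$.

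Write $v(t)=\tilde v(t/T)$ and rescale $[0,T]$ to $[0,1]$. Since there is no
finite escape, the dependence theorems for differential equations apply for all
parameter values. They show that $z$ is continuous in
$(T,\tilde v)\in(0,\infty)\times C([0,1],\R^m)$. They also show that, for
$\tilde v(s)=\sum_ip_is^i$ with a fixed tail $|p_i|\le a2^{-i}$, $i>N$, the
vector $z$ is analytic in $(T,p_0,\dots,p_N)\in(0,\infty)\times\R^{m(N+1)}$.

By continuity and the Weierstrass theorem, $l(z)\ne0$ for some $T$ and some
polynomial $\tilde v$. If $N$ is large, this remains true after any such tail is
added, since the tail has supremum norm at most $a2^{-N}$. For every tail,
$l(z)$ is therefore a nonzero analytic function of $(T,p_0,\dots,p_N)$. Fubini's
theorem gives $l(z)\ne0$ almost surely.

Finally, let $x^*$ be the optimal trajectory, and apply
$v(t)=\Phi(x^*(t))\theta^*$ on $[0,T]$. This experiment follows $x^*$ until time
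$T$. Its data vector tends to $z^*$ as $T\to\infty$, because $x^*$ decays
exponentially and $H(x^*(T))\to0$. As $\mathcal Z$ is closed,
$z^*\in\mathcal Z$.
\end{proof}

\begin{theorem}
Let Assumption~1 or~2 hold, together with Assumption~3. Take the exact data of
$M\ge r+1$ independent random experiments of any amplitude $a\in(0,1]$. Almost
surely:
\begin{enumerate}
\item[(i)] Every feasible point of \eqref{sdp} satisfies
\begin{equation}
\rho^*-\rho=(\theta-\theta^*)^T\Sigma^*(\theta-\theta^*)
+\ip{\Sigma^*}{X-\theta\theta^T}.\label{gap}
\end{equation}
\item[(ii)] The maximum in \eqref{sdp} is $\rho^*$. For every maximizer, the
feedback $k_\theta$ has cost $\rho^*$. Under Assumption~1 it generates the
optimal trajectory from $x_0$.
\item[(iii)] If $\Sigma^*\succ0$, the only maximizer is
$(\rho^*,\theta^*,\theta^*\theta^{*T})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~3. The residual of a feasible point vanishes on a
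spanning set of $\mathcal Z$, and hence at $z^*$. Since $J^*=\rho^*$, this means
$\rho^*-\rho=\ip{S^*}{\Theta}$. In the optimal closed loop,
$\Psi=\Phi\,[\,\theta^*\ \ {-I}\,]$. Thus
\[
\ip{S^*}{\Theta}=\ip{\Sigma^*}
{\theta^*\theta^{*T}-\theta^*\theta^T-\theta\theta^{*T}+X},
\]
which is \eqref{gap}.

The constraint $\Theta\succeq0$ is equivalent to $X\succeq\theta\theta^T$. Both
terms on the right of \eqref{gap} are therefore nonnegative, so $\rho\le\rho^*$.
The point $(\rho^*,\theta^*,\theta^*\theta^{*T})$ is feasible by \eqref{quad}.
Hence the maximum is $\rho^*$, and both terms vanish at every maximizer. This
proves (iii).

Under Assumption~1, the vanishing of the first term means that $k_\theta=k^*$
along $x^*$. By uniqueness of solutions, $k_\theta$ generates $x^*$. Under
Assumption~2, Lemma~1(ii) gives $\mu_\theta=\mu_{\theta^*}$, and \eqref{id} gives
$J(\theta)=\rho^*$.
\end{proof}

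\begin{remark}
The dual certificate is $S^*$. It is a combination of the measured matrices
$S_j$ with weights of either sign, so the optimal trajectory need not be
visited. The weights may be large, and Theorem~1 makes no claim about
conditioning. Section~III-A treats sampling errors in the stochastic case.
\end{remark}

\begin{remark}
Several initial states are handled by viewing several copies of a deterministic
system as one system, with a common $\theta$ and the sum of the costs. For the
LQR problem of \cite{wu}, linear features and $n$ independent initial states
give $\Sigma^*\succ0$, so \eqref{sdp} returns the optimal gain. The iteration of
\cite{wu} is cheaper in that case, since it exploits closure under policy
improvement.
\end{remark}

If convexity is not required, a linear number of experiments is enough. The
proof adapts the dimension count of \cite{sontag}.

\begin{proposition}
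Under Assumptions~2 and~3, take the exact data of $M\ge d+2$ independent random
experiments. Almost surely, every solution of \eqref{quad} satisfies
$\rho=J(\theta)=\rho^*$.
\end{proposition}

\begin{proof}
For $y=(\rho,\theta)$, put
$E_y(\vartheta)=J(\vartheta)-\rho-\bar\theta^TS(\vartheta)\bar\theta$. This is
analytic in $(y,\vartheta)$. If $E_y\equiv0$, then
$J(\theta)=\rho\le J(\theta^*)$, and the conclusion holds.

Otherwise, at each zero $\vartheta_j$ of $E_y$, some derivative
$\partial_\vartheta^{\alpha_j}E_y$ vanishes and has a nonzero
$\vartheta$-gradient. For fixed multi-indices $\alpha_1,\dots,\alpha_M$, these
conditions define a manifold of points $(y,\vartheta_1,\dots,\vartheta_M)$ of
dimension $d+1+M(d-1)<Md$. Its projection to $\R^{Md}$ is Lebesgue null. There
are only countably many choices of multi-indices.
\end{proof}

\subsection{Learning from Finitely Many Snapshots}

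Let Assumption~2 hold. We weaken Assumption~3 to
\begin{equation}
\sup_x|k^*(x)-k_{\theta^*}(x)|_R\le\eta,\label{mis}
\end{equation}
and normalize the problem so that
\begin{equation}
0\le q\le1,\qquad|k_0|_R\le1,\qquad|\theta^*|\le1.\label{norm}
\end{equation}
If these bounds are instead $B^2,B,B$ with $B$ known, replace $(q,R,\Phi)$ by
$(q/B^2,R/B^2,B\Phi)$. This multiplies $\Gamma$ by $B$.

A \emph{snapshot} of an experiment is one observation of $(\Phi(x),v,\ell)$ with
$x\sim\mu_\theta$. Snapshots are independent. They may, for example, come from
different members of a population, each measured once.

\begin{algorithm}[t]
\caption{Critic-Free Learning from Snapshots}
\begin{algorithmic}[1]
\REQUIRE $k_0$, $\Phi$, $R$, amplitude $a$, integers $M,L$, tolerance $\delta$.
\STATE Draw $M$ independent random experiments $\theta_1,\dots,\theta_M$.
\STATE Take $L$ snapshots of each. Let $\hat J_j$ and $\hat S_j$ be the sample
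means of $\ell$ and $\Psi^TR\Psi$.
\STATE Maximize $\rho$, to within $\delta$, subject to $\Theta\succeq0$,
$\Theta_{00}=1$, $\Tr\Theta\le2$, and
\[
|\hat J_j-\rho-\ip{\hat S_j}{\Theta}|\le\delta,\quad j=1,\dots,M.
\]
\STATE Call the result $(\hat\rho,\hat\Theta)$. Read
$\operatorname{col}(1,\hat\theta)$ from the first column of $\hat\Theta$ and
return $k_{\hat\theta}$.
\end{algorithmic}
\end{algorithm}

In high dimension, random experiments are nearly orthogonal to $\theta^*$. The
following quantitative substitute for Lemma~3 transfers a small residual from
these experiments to $\theta^*$ without a loss exponential in $d$.

\begin{lemma}
There are $C_1\ge1$ and $\alpha,\varrho\in(0,1)$, depending only on $a$ and
$\omega$, with the following property. Let $E$ be holomorphic on $\mathcal T_2$
with $|E|\le1$, and suppose that $\mathbb E|E(t\xi)|^2\le s^2$ for a random
experiment $t\xi$. Then, for every integer $N\ge1$,
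\[
\sup_{\theta\in\R^d,\,|\theta|\le1}|E(\theta)|
\le C_1\big[(2d)^{2N}s^\alpha+\varrho^N\big].
\]
\end{lemma}

\begin{proof}
Constants denoted by $C$ depend only on $a$ and $\omega$. For a unit vector
$\xi$, the function $h_\xi(t)=E(t\xi)$ is holomorphic and bounded by one on
\[
\mathcal R=\{t\in\mathbb C:|\operatorname{Re}t|<2,\
|\operatorname{Im}t|<\omega\}.
\]
Let $s_\xi$ be its root mean square on $[0,a]$, and let $m_\xi$ be its maximum
modulus there. Cauchy's estimate gives $|h_\xi'|\le1/\omega$ on $[0,a]$. So
$|h_\xi|\ge m_\xi/2$ on a subinterval of length at least $a\omega m_\xi/2$,
whence $m_\xi^3\le8s_\xi^2/\omega$.

Let $\chi$ map the unit disc conformally onto $\mathcal R$, with $\chi(0)=0$.
The two-constants theorem \cite[Sec.~4.3]{ransford} gives
$|h_\xi(t)|\le m_\xi^{\varpi(t)}$, where $\varpi$ is the harmonic measure of
$[0,a]$ in $\mathcal R\setminus[0,a]$, extended by $1$ on $[0,a]$. This function
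is positive and continuous on $\mathcal R$. Hence, for some $\alpha\in(0,1)$,
\[
|h_\xi(\chi(y))|\le Cs_\xi^\alpha\qquad\text{for }|y|\le\tfrac12.
\]

Expand $h_\xi(\chi(y))=\sum_{j\ge0}\pi_j(\xi)y^j$. Since $\chi(0)=0$, the
coefficient $\pi_j$ is a fixed linear combination of the homogeneous Taylor
terms of $E$ of degrees at most $j$. It is thus a polynomial in $\xi$ of degree
at most $j$. Cauchy's estimates give
\[
|\pi_j(\xi)|\le1,\qquad|\pi_j(\xi)|\le C2^js_\xi^\alpha.
\]
By Jensen's inequality, the root mean square of $\pi_j$ on the sphere is at most
$C2^js^\alpha$.

The polynomials of degree at most $j$ on the sphere form an orthogonally
invariant space of dimension at most $(d+1)^j$. The diagonal of its reproducing
kernel is therefore constant and equal to its dimension. It follows that
\[
\sup_\xi|\pi_j(\xi)|\le C2^j(d+1)^{j/2}s^\alpha\le C(2d)^{2j}s^\alpha.
\]
Put $\varrho=\max_{t\in[0,1]}|\chi^{-1}(t)|<1$. Sum the series at
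$y=\chi^{-1}(t)$, using the last bound for $j<N$ and $|\pi_j|\le1$ for $j\ge N$.
\end{proof}

\begin{theorem}
There is a constant $C$, depending only on $a$ and an upper bound on
$\Gamma^2\tau$, with the following property. For $\varepsilon,\beta\in(0,1)$,
set
\[
\delta=(2d)^{-C\log(2/\varepsilon)},\qquad
M=L=\big\lceil\delta^{-6}\log(2/\beta)\big\rceil.
\]
Suppose that Assumption~2, \eqref{mis}, and \eqref{norm} hold, with
$\eta\le\delta/16$. Then, with probability at least $1-\beta$, the program in
Algorithm~1 is feasible and
\[
J(\hat\theta)\le\rho^*+\varepsilon.
\]
\end{theorem}

\begin{proof}
We use the following inequality \cite{pinelis}. The mean of $N$ independent
copies of a Euclidean random vector of norm at most $H$ is farther than $t$ from
its expectation with probability at most $2e^{-Nt^2/(8H^2)}$. Matrices carry the
Frobenius norm.

\emph{Step 1: feasibility.}
In every snapshot, $0\le\ell\le5$ and $0\preceq\Psi^TR\Psi\preceq2I$. The pair
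$(\ell,\Psi^TR\Psi)$ thus has norm at most $8\sqrt d$. Except with probability
\begin{equation}
2M\exp\big(-L\delta^2/(2^{17}d)\big),\label{fail}
\end{equation}
every $(\hat J_j,\hat S_j)$ is within $\delta/16$ of
$(J(\theta_j),S(\theta_j))$. On this event, empirical and exact residuals differ
by at most $3\delta/16$ whenever $\Theta\succeq0$ and $\Tr\Theta\le2$.

By \eqref{id} and \eqref{mis}, the exact residuals of
$(\rho^*,\bar\theta^*\bar\theta^{*T})$ are at most $4\eta+\eta^2\le5\delta/16$
in absolute value. Its empirical residuals are then at most $\delta/2$, so it is
feasible. Define
\[
E(\theta)=J(\theta)-\hat\rho-\ip{S(\theta)}{\hat\Theta}.
\]
We have obtained
\begin{equation}
\hat\rho\ge\rho^*-\delta,\qquad|E(\theta_j)|\le2\delta\quad\text{for all }j.
\label{fit}
\end{equation}
The constraints also imply $|\hat\theta|\le1$ and $|\hat\rho|\le10$.

\emph{Step 2: a fresh random experiment.}
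The residual $E(\theta)$ is the inner product of
$Y(\theta)=(J(\theta),1,S(\theta))$ with $(1,-\hat\rho,-\hat\Theta)$. These
vectors have squared norms at most $65d$ and $105$. Except with probability
\begin{equation}
2\exp\big(-M\delta^4/(8\cdot65^2d^2)\big),\label{fail2}
\end{equation}
the mean of $Y(\theta_j)Y(\theta_j)^T$ is within $\delta^2$ of its expectation.
On this event, \eqref{fit} gives
\[
\mathbb E_{t,\xi}|E(t\xi)|^2\le4\delta^2+105\delta^2\le(11\delta)^2.
\]
Since $\delta\le(2d)^{-C\log2}$, the sum of \eqref{fail} and \eqref{fail2} is at
most $\beta$ when $C$ is large.

\emph{Step 3: continuation to $\theta^*$.}
Let $\hat X$ be the lower right block of $\hat\Theta$, and put
$\Delta=\hat X-\hat\theta\hat\theta^T$. Then $\Delta\succeq0$ and
$\Tr\Delta\le1$. Extend $E$ to $\mathcal T_2$ by integrating
\begin{multline*}
q+(k_0+\Phi\zeta)^TR(k_0+\Phi\zeta)-\hat\rho\\
-(\zeta-\hat\theta)^T\Phi^TR\Phi(\zeta-\hat\theta)-\ip{\Phi^TR\Phi}{\Delta}
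\end{multline*}
against $\mu_\zeta$. The integrand is a polynomial in $\zeta$ with bounded
coefficients, and it is bounded on $\mathcal T_2$ by an absolute constant. By
Lemma~1, the extension is holomorphic and bounded in terms of $\Gamma^2\tau$
alone.

Let $\varepsilon_1=c_1\varepsilon^2$, where $c_1\in(0,1)$ depends only on
$\Gamma^2\tau$ and is fixed below. Divide $E$ by its bound and apply Lemma~4,
with $N$ a sufficiently large multiple of $\lceil\log(2/\varepsilon)\rceil$. For
large $C$, we get $\delta\le\varepsilon_1$ and
$|E(\theta^*)|\le\varepsilon_1$.

\emph{Step 4: the cost.}
Put $D=(\hat\theta-\theta^*)^T\Sigma(\theta^*)(\hat\theta-\theta^*)$. By
\eqref{id}, $J(\theta^*)\le\rho^*+\eta^2$. The computation leading to
\eqref{gap}, together with \eqref{fit}, gives
\[
D\le\ip{S(\theta^*)}{\hat\Theta}=J(\theta^*)-\hat\rho-E(\theta^*)
\le3\varepsilon_1.
\]
The function $|\Phi(\hat\theta-\theta^*)|_R^2$ is at most $4$. Hence \eqref{id}
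and Lemma~1(ii) yield
\begin{align*}
J(\hat\theta)-\rho^*
&\le2\eta^2+2\int|\Phi(\hat\theta-\theta^*)|_R^2\,\mathrm d\mu_{\hat\theta}\\
&\le2\eta^2+2D+8c^{-1}\Gamma\sqrt{\tau D}.
\end{align*}
This is at most $\varepsilon$ if $c_1$ is small enough.
\end{proof}

Theorem~2 is uniform over systems. For a fixed system, the excess cost decays at
the parametric rate.

\begin{corollary}
Let Assumptions~2 and~3 and \eqref{norm} hold, with $\Sigma^*\succ0$. Fix
$M\ge r+1$ and use $\delta=400\sqrt{d\log(2M/\beta)/L}$. For almost every choice
of the experiments there is $C'$, depending on the system and that choice, such
that
\[
J(\hat\theta)-\rho^*\le C'\log(2M/\beta)/L
\]
with probability at least $1-\beta$ over the snapshots.
\end{corollary}

\begin{proof}
The probability \eqref{fail} is at most $\beta$, so we may assume \eqref{fit}.
By Lemma~3, the bounded set $\{z(\theta):|\theta|\le2\}$ lies in the span of the
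$z(\theta_j)$. Thus $|E(\theta)|=O(\delta)$ uniformly for $|\theta|\le2$. With
$e=\hat\theta-\theta^*$ and $\Delta$ as above,
\[
E(\theta^*+y)=\rho^*-\hat\rho+2y^T\Sigma e-\ip{\Sigma}{ee^T+\Delta},
\]
where $\Sigma=\Sigma(\theta^*+y)$. Taking $y=0$ and using
$\hat\rho\ge\rho^*-\delta$, we find that $|\hat\rho-\rho^*|$ and
$\Tr(ee^T+\Delta)$ are $O(\delta)$. Next take $y$ in the direction of $e$, with
a fixed length so small that $\Sigma\succeq\Sigma^*/2$. This gives
$|e|=O(\delta)$. Finally, $J(\hat\theta)-\rho^*\le|e|^2$ by \eqref{id}.
\end{proof}

Assumption~3 can be dropped for smooth feedbacks on the torus. Take as features
the functions $\cos(j^Tx)$ and $\sin(j^Tx)$, $j\in\mathbb Z^n$ modulo sign,
multiplied by the columns of $R^{-1/2}$ and by weights proportional to
$(1+|j|)^{-n}$ whose squares sum to one. Every truncation satisfies
$|\Phi\theta|_R\le|\theta|$.

\begin{corollary}
Let Assumption~2 hold on $\mathbb T^n$ with these features, ordered by $|j|$,
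and let $k^*-k_0\in C^\infty$. Suppose that the problem is normalized as in
\eqref{norm}, using a known bound on the Euclidean norm of the full coefficient
sequence of $k^*-k_0$. For every $\varepsilon\in(0,1)$, the conclusion of
Theorem~2 holds for all sufficiently large $d$.
\end{corollary}

\begin{proof}
Let $\theta^*$ be the truncated coefficient sequence. Smoothness makes the error
$\eta$ in \eqref{mis} decay faster than every power of $d$. For fixed
$\varepsilon$, the tolerance $\delta$ is a fixed power of $2d$. Hence
$\eta\le\delta/16$ for large $d$.
\end{proof}

\subsection{Computational Complexity Analysis}

Algorithm~1 solves one SDP with $r$ scalar unknowns, one block of order $d+1$,
and $2M+1$ linear inequalities. Its feasible set is bounded. On the event of
Step~1, the point $(\rho^*,\bar\theta^*\bar\theta^{*T})$ satisfies the data
constraints with margin $\delta/2$. Mixing its matrix with
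$\operatorname{diag}(1,I/(2d))$, with weight $\delta/32$, shows that the
feasible set contains a ball of radius polynomial in $\delta/d$. The ellipsoid
method \cite{gls} therefore finds the required point in a number of arithmetic
operations polynomial in $d$, $M$, and $\log(1/\delta)$.

In the setting of Theorem~2, with $\beta$ fixed, the number of snapshots is
$(2d)^{O(\log(2/\varepsilon))}$. The running time has the same form, up to a
polynomial factor in $m$ for forming the moments. The state enters the algorithm
only through the evaluation of $k_0$ and $\Phi$.

\section{Illustrative Examples}

The two examples below are analytical. They show that Assumption~3 implies
neither a finite critic basis nor a benign cost landscape.

\textit{Example 1: Two Actor Parameters and No Finite Critic Basis.}
Let $n=m=1$, $R=1$, and $x_0\ne0$. Let $f$ and $g$ be any analytic functions with
$xf(x)\le0$ and $1\le g\le2$. For $b_1>0$ and $b_2\ge0$, put
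\[
k^*=-b_1x-b_2x^3,\qquad q=(k^*)^2+2k^*f/g\ge0.
\]
Then $V(x)=-2\int_0^xk^*(y)/g(y)\,\mathrm dy$ solves \eqref{hjbd}. As $g$
varies, these critics span an infinite-dimensional space. Assumptions~1 and~3
hold with $k_0=-x$ and $\Phi=[\,x\ \ x^3\,]$, and $\Sigma^*\succ0$. By
Theorem~1, seven random experiments and an SDP of order three almost surely
recover $k^*$.

\textit{Example 2: A Spurious Local Minimum.}
On the circle, let $R=1$, $k_0=0$, $\lambda=0$, and
\[
\mathrm dx=(-s^2\sin2x+u)\,\mathrm dt+\sqrt{2/s}\,\mathrm dw.
\]
Put $\psi=\cos x+3\sin x-\sin2x$, $\Phi=-\psi'$, and
\[
q=\rho^*+(\psi')^2+2s^2\psi'\sin2x-2\psi''/s,
\]
with $\rho^*$ so large that $q\ge0$. Then $V=2\psi$ solves \eqref{hjbs}, and
$\theta^*=1$. Assumption~2 holds, after rescaling $\theta$, by compactness and
ellipticity.

The stationary density is proportional to $\exp(-s^3\sin^2x-s\theta\psi)$. As
$s\to\infty$, it concentrates on $\{0,\pi\}$, uniformly for bounded $\theta$.
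Since $\psi(0)=1$ and $\psi(\pi)=-1$, it selects $0$ for $\theta<0$ and $\pi$
for $\theta>0$. As $\psi'(0)=1$ and $\psi'(\pi)=-5$, identity \eqref{id} gives
\[
J(\theta)-\rho^*\longrightarrow
\begin{cases}(1-\theta)^2,&\theta<0,\\25(1-\theta)^2,&\theta>0.\end{cases}
\]
The limits at $\theta=-2,-1,\frac14$ are $9$, $4$, and $\frac{225}{16}$. For
large $s$, $J$ therefore has a local minimum in $(-2,\frac14)$. Its excess cost
exceeds $\frac12$, because $\Sigma(\theta)\ge1-o(1)$ on that interval. Gradient
flow started at $\theta=-1$ never leaves the interval. In contrast, four random
experiments and an SDP of order two almost surely return $\theta^*$.

\section{Conclusion}

For the two classes of control-affine systems considered here, a linear
parameterization of the optimal feedback is enough to make its recovery from
data a convex problem. No critic basis, closure property, or rank assumption is
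needed. In the stochastic class, unordered steady-state snapshots give a
near-optimal feedback with quasi-polynomial data and computation.

Three limitations remain. The deterministic result assumes exact data. The
constant in the exponent of Theorem~2 grows rapidly with $\Gamma^2\tau$ and as
$a\to0$, so the bound is not a practical sample size. Finally, we have not
determined whether the factor $\log(2/\varepsilon)$ in the exponent is
necessary.

\begin{thebibliography}{99}
\bibitem{vrabie} D. Vrabie and F. L. Lewis, ``Neural network approach to
continuous-time direct adaptive optimal control for partially unknown nonlinear
systems,'' \emph{Neural Netw.}, vol.~22, 2009.
\bibitem{jiang} Y. Jiang and Z.-P. Jiang, ``Robust adaptive dynamic programming
and feedback stabilization of nonlinear systems,'' \emph{IEEE Trans. Neural
Netw. Learn. Syst.}, vol.~25, 2014.
\bibitem{mou} W. Mou, ``Continuous-time reinforcement learning: Ellipticity
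enables model-free value function approximation,'' arXiv:2602.06930, 2026.
\bibitem{yao} C. Yao, Y. P. Zhang, L. Yang, and Y. Zhu, ``A model-free
continuous-time RL algorithm from discrete-time off-policy data with end-to-end
guarantees,'' arXiv:2610.28915, 2026.
\bibitem{wu} J. Wu, Y. Zhu, and H. Su, ``Data-driven critic-free policy
iteration for continuous-time linear quadratic regulation,'' arXiv:2607.08204,
2026.
\bibitem{wugame} J. Wu, Y. Zhu, and H. Su, ``Critic-free policy iteration for
continuous-time zero-sum games: A policy-space Riccati approach,''
arXiv:2609.11564, 2026.
\bibitem{defarias} D. P. de Farias and B. Van Roy, ``The linear programming
approach to approximate dynamic programming,'' \emph{Oper. Res.}, vol.~51, 2003.
\bibitem{lu} F. Lu, P. G. Mehta, S. P. Meyn, and G. Neu, ``Convex Q-learning,''
in \emph{Proc. Amer. Control Conf.}, 2021.
\bibitem{martinelli} A. Martinelli, L. Pezzetti, N. Schmid, F. D\"orfler, and
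J. Lygeros, ``Bounded linear programs for data-driven optimal control via
moment-matching,'' arXiv:2608.24709, 2026.
\bibitem{lasserre} J. B. Lasserre, D. Henrion, C. Prieur, and E. Tr\'elat,
``Nonlinear optimal control via occupation measures and LMI-relaxations,''
\emph{SIAM J. Control Optim.}, vol.~47, 2008.
\bibitem{berthier} E. Berthier, J. Carpentier, A. Rudi, and F. Bach,
``Infinite-dimensional sums-of-squares for optimal control,'' in \emph{Proc.
IEEE Conf. Decis. Control}, 2022.
\bibitem{bhandari} J. Bhandari and D. Russo, ``Global optimality guarantees for
policy gradient methods,'' \emph{Oper. Res.}, vol.~72, 2024.
\bibitem{lorch} L. Lorch, A. Krause, and B. Sch\"olkopf, ``Causal modeling with
stationary diffusions,'' in \emph{Proc. AISTATS}, 2024.
\bibitem{hao} B. Hao, M. Maggioni, and M. Zhong, ``Learning interaction kernels
from collective steady states,'' arXiv:2609.12004, 2026.
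\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate
reinforcement learning,'' in \emph{Proc. ICML}, 2002.
\bibitem{peters} J. Peters and S. Schaal, ``Natural actor-critic,''
\emph{Neurocomputing}, vol.~71, 2008.
\bibitem{pan} H.-R. Pan, N. G\"urtler, A. Neitz, and B. Sch\"olkopf, ``Direct
advantage estimation,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{candes} E. J. Cand\`es, T. Strohmer, and V. Voroninski, ``PhaseLift:
Exact and stable signal recovery from magnitude measurements via convex
programming,'' \emph{Comm. Pure Appl. Math.}, vol.~66, 2013.
\bibitem{xie} T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal,
``Bellman-consistent pessimism for offline reinforcement learning,'' in
\emph{Proc. NeurIPS}, 2021.
\bibitem{sontag} E. D. Sontag, ``For differential equations with $r$ parameters,
$2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.},
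vol.~12, 2002.
\bibitem{ransford} T. Ransford, \emph{Potential Theory in the Complex Plane}.
Cambridge Univ. Press, 1995.
\bibitem{pinelis} I. Pinelis, ``Optimum bounds for the distributions of
martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, 1994.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver, \emph{Geometric
Algorithms and Combinatorial Optimization}. Springer, 1988.
\end{thebibliography}

\end{document}
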